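# Tight Task Sample Complexity of Parameter Covers for Policy Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy committee can be built by covering most of a task distribution on $\mathbb R^d$ with $K$ cubes of radius $\epsilon$ and training one policy per cube. Ge et al. (2025) state that a greedy algorithm attains a $1-1/e$ fraction of the best such coverage from a number of sampled tasks that does not depend on $d$. We show that no algorithm can do this, and we determine the correct rate. Suppose the learner may use radius $(1+\lambda)\epsilon$, where $0\le\lambda<1$. Coming within a small $\beta$ of the best coverage in expectation, for every task distribution, takes
$$\Theta\!\left(\frac{Kd}{\beta^2}\,\log\bigl(2+\min\{d,\ \log K,\ 1/\lambda\}\bigr)\right)$$
tasks, with absolute constants. In high dimension and without slack, the overhead is thus $\log\log K$, where VC theory gives $\log K$. For constant accuracy, the same order is needed to cover any fixed fraction of the tasks, even when $K$ cubes cover all of them. The bounds are information-theoretic, and our optimal learner is not computationally efficient.

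## 1 Introduction

When reinforcement learning tasks are diverse, one policy may serve few of them well. Ge et al. (2025) therefore train a *committee* of $K$ policies. They sample tasks, select $K$ representatives whose $\ell_\infty$ neighborhoods contain as many tasks as possible, and train a policy for each representative. Generalization to new tasks then depends on whether the selected neighborhoods also cover the underlying distribution.

Their Theorem 3.4 addresses this for the Greedy Intersection Algorithm (GIA). It asserts that $O(\log(1/\alpha)/\beta^2)$ tasks give coverage $(1-1/e)(\mathrm{OPT}-K\beta)$ with probability $1-\alpha$, in any dimension. The proof, however, applies Hoeffding's inequality to cubes that were chosen from the same sample.

The natural repair is uniform convergence over unions of $K$ cubes, which costs $O(Kd\log(2K))$ tasks at constant accuracy. Counting parameters suggests $Kd$ instead. We find that neither is the answer. Our contributions are as follows:

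- **The Minimax Rate:** We determine the best worst-case expected loss in coverage, up to absolute constants, for every sample size, committee size, dimension and slack $\lambda<1$ (Theorem 3.1). Nothing is assumed about the task distribution.
- **No Savings from Approximation:** At constant accuracy, the lower bound holds for every fixed approximation factor, even if full coverage is possible (Theorem 3.2). This disproves the stated guarantee for GIA.
- **A Corrected Guarantee for GIA:** We prove a valid sample bound for GIA, which is optimal up to a constant at any fixed small accuracy (Theorem 3.8).

**Related Work:**

*Covering from Samples:* Alon et al. (2003) find approximate $K$-center clusterings from a sample, and show that doubling the radius removes the dependence on dimension when a full cover exists. We treat all smaller radii in $\ell_\infty$ and allow outliers. To our knowledge, the best earlier upper bound for our problem at $\lambda=0$ is $O(Kd\log(2K)/\beta^2)$, from Blumer et al. (1989). Recent work on learning $k$-means (arXiv:2612.45100) and on distributional coresets (Hu et al., 2026) concerns distance-based costs, which, unlike coverage, are continuous in the centers.

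*Unions of Geometric Sets:* Building on Pach and Tardos (2013), Csikós et al. (2019) show that $K$-fold unions can have VC dimension $\Omega(Kd\log K)$ for $d\ge4$. Their construction uses orthants, so it applies to cubes. Uniform convergence over all unions therefore cannot give our upper bound. Their construction does not give a lower bound for coverage either: there are no negative examples here, and one cube contains the whole shattered set. Our construction adapts the overlapping digit windows of Pach and Tardos so that tasks exclude one another.

*Geometric Maximum Coverage:* Jin et al. (2018) and Bhore et al. (2026) study running times and approximation factors on a given point set. We borrow from Jin et al. the observation that an optimal cover never needs many cubes in one place.

## 2 Model

A task is a vector $\theta\in\mathbb R^d$ drawn from an unknown distribution $\Gamma$. We rescale so that $\epsilon=1$, and a *cube* is a closed $\ell_\infty$ ball of radius 1. Let $\mathcal U_K$ be the class of unions of at most $K$ cubes, and let
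$$\mathrm{OPT}=\max_{U\in\mathcal U_K}\Gamma(U).$$
This is $1-\delta^*(K,\epsilon)$ in the notation of Ge et al. Such maxima are attained, by upper semicontinuity.

**Definition 2.1.** A *learner with slack* $\lambda\in[0,1)$ receives $n$ i.i.d. tasks and returns at most $K$ representatives, possibly at random. Let $\hat U$ be the union of the balls of radius $1+\lambda$ around them. The learner's *shortfall* on $\Gamma$ is $\mathbb E\,(\mathrm{OPT}-\Gamma(\hat U))_+$.

**Problem 1.** Find $R(n,K,d,\lambda)$, the infimum over learners of the worst-case shortfall.

Logarithms are base 2, $1/0=\infty$, and $C$ denotes absolute constants. We write $\Gamma_n$ for the empirical distribution and set
$$D=d\log\bigl(2+\min\{d,\log K,1/\lambda\}\bigr),\qquad \Delta=2+\min\{d,\log K\}.$$

The *greedy* rule for a distribution repeatedly adds a cube of largest uncovered mass. Let $G_k$ be the union of the first $k$ greedy cubes for $\Gamma_n$, and $H_k$ the same for $\Gamma$. By GIA we mean the rule that returns $G_K$. We use two elementary facts.

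- **(F1)** After $k$ greedy steps, every cube has uncovered mass at most $1/(k+1)$. This holds because the gains are nonincreasing and sum to at most 1.
- **(F2)** Among $j\ge k$ cubes, some $k$ cover at least a $k/j$ fraction of the mass of the union. A random choice does so in expectation.

## 3 The Sample Complexity of Parameter Covers

### 3.1 Main Results

**Theorem 3.1.** *For all $n,K,d\ge1$ and $\lambda\in[0,1)$,*
$$R(n,K,d,\lambda)=\Theta\Bigl(\min\bigl\{1,\sqrt{KD/n}\bigr\}\Bigr),$$
*with absolute constants.*

The cost per representative, $D$, has three regimes. Without slack, it is of order $d\log\log K$ when $d\ge\log K$. It stops growing at $d\log d$ once $K\ge2^d$. Any fixed positive slack reduces it to order $d$, but no slack below 1 reduces it further.

**Theorem 3.2.** *For every $\rho>0$ there is $c_\rho>0$ with the following property. If $n\le c_\rho KD$, then for every learner there is a distribution with $\mathrm{OPT}=1$ and $\mathbb E\,\Gamma(\hat U)\le\rho$.*

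Take $K=1$ and $\alpha=\beta=0.1$ in Theorem 3.4 of Ge et al. It promises expected coverage above $1/2$ from a fixed number of tasks whenever $\mathrm{OPT}=1$. Theorem 3.2 rules this out for large $d$.

### 3.2 Hard Task Distributions

Both lower bounds come from instances with many equally good covers.

**Definition 3.3.** A *$(K,\tau,q)$-instance* is a list $X$ of $qK\tau$ tasks. It is partitioned into *groups* of size at most $q^2$, and each group is split into $q$ *parts* of equal size. We require that:

1. every ball of radius $1+\lambda$ contains at most $\tau$ tasks of $X$;
2. however one part is selected from each group, some $K$ cubes contain all selected tasks.

**Lemma 3.4.** *For every power of two $q\ge2$ there is $c_q>0$ such that, for all $K,d,\lambda$, there is a $(K',\tau,q)$-instance in $\mathbb R^d$ with $K/2\le K'\le K$ and $\tau\ge c_qD$.*

The difficulty is to make $\tau$ much larger than $d$. We index coordinates by the $2^\ell$ vertices of a Boolean hypercube and put a sign on each of its $\ell2^{\ell-1}$ edges. Each coordinate of a representative stores the signs of its incident edges as successive binary digits.

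A task can compare a coordinate with only one threshold, so it can test the $j$th digit only if it knows the earlier ones. It obtains those digits from the *other* endpoints of their edges. In the hypercube, this recursion never needs a vertex twice. Finally, invertible updates, as in a Feistel network, let many representatives share the same tasks without wasting coverage.

The construction is in Appendix A, and the lower bounds are deduced in Appendix B.

### 3.3 An Optimal Learner

The upper bound rests on an inequality for distributions with no heavy cube. Say that points *fit* if one cube contains them all.

**Lemma 3.5.** *Let $\mu$ be a measure on $\mathbb R^d$ of total mass at most 1 that gives every cube mass at most $p$. For $1\le m\le b$,*
$$\mu^{b}\{(\theta_1,\dots,\theta_b)\text{ fit}\}\le p^{\,b-m}(b/m)^{2d}.$$

By (F1), this applies to $\Gamma$ outside $H_k$. There it bounds the number of *traces*, that is, the subsets of the sample cut out by a class of sets.

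**Lemma 3.6.** *Let $0\le k\le K'\le K$ with $K'\ge1$. Let $M$ be the number of traces of $\{U\cup H_k:U\in\mathcal U_{K'}\}$ on $n$ i.i.d. tasks. Then*
$$\mathbb E\log M\le CK'd\,\log\Bigl(\Delta\Bigl(1+\frac{n}{d(k+1)}\Bigr)\Bigr).$$

Both lemmas are proved in Appendix C. The learner does not know $H_k$, but a short greedy run on the sample is an adequate substitute.

**Lemma 3.7.** *Let $\beta\in(0,1/2]$ and $t=n/(Kd)\ge1$. Then*
$$\mathbb E\sup_{U\in\mathcal U_K,\ U\supseteq G_{\lfloor\beta K/4\rfloor}}\bigl(\Gamma_n(U)-\Gamma(U)\bigr)_+\le2\beta+C\sqrt{\frac{\log(\Delta t/\beta)}{t}}.$$

**Theorem 3.8.** *For $\beta\in(0,1/2]$ and $n\ge CKd\log(\Delta/\beta)/\beta^2$, GIA satisfies*
$$\mathbb E\bigl((1-1/e)\,\mathrm{OPT}-\Gamma(G_K)\bigr)_+\le\beta.$$

See Appendix D for the proofs. For fixed $\beta\le0.1$, Theorem 3.2 shows that this sample size is optimal up to a constant among learners without slack.

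The learner that attains Theorem 3.1 is analyzed in Appendix E. It has three cases.

1. With a moderate sample, it picks a few cubes greedily and optimizes the rest exactly.
2. With a large sample, it maximizes empirical coverage among covers with few centers per grid cell.
3. When $2+1/\lambda<\Delta$, it instead maximizes empirical coverage over centers on a grid.

### 3.4 Consequences for Multi-Task RL

Consider an environment with a single decision $a\in\mathbb R^d$ and reward $r_\theta(a)=-\|a-\theta\|_\infty$. By convexity, a randomized policy does no better than its mean action. A committee is therefore within $\epsilon$ of optimal on the tasks that its actions cover. Hence Theorems 3.1 and 3.2 also govern learners that use value tolerance $(1+\lambda)\epsilon$ and compete with the best committee at tolerance $\epsilon$. This holds even though the rewards are 1-Lipschitz and each task is trivial to solve.

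Conversely, suppose that tasks share dynamics and have $L$-Lipschitz rewards, with horizon $h$ and discount $\gamma$. By Lemma 3.6 of Ge et al., an optimal policy for a representative loses at most $2L\epsilon\sum_{i=0}^h\gamma^i$ on each task within distance $\epsilon$. With $\lambda=0$, a sample of $O(KD/\beta^2)$ tasks thus yields a committee with this tolerance and expected coverage at least $\mathrm{OPT}-\beta$.

## 4 Conclusion and Limitations

We determined, up to constants, how many tasks are needed to learn a parameter cover at any radius below twice the benchmark radius. Three limitations remain.

First, the optimal learner solves a hard optimization problem exactly. Second, our guarantees are in expectation, and for approximation factors below 1 they are tight only at constant accuracy. Third, our lower bound disproves the parameter-cover theorem of Ge et al., but it does not refute the conclusion of their Theorem 3.7 on policies. That conclusion allows twice the value tolerance, which is outside our range.

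## A Proof of Lemma 3.4

Write $q=2^\nu$ and $\Lambda=\min\{d,\log K,1/\lambda\}$. It suffices to build a $(K_0,\tau,q)$-instance with $K_0\le K$ and $\tau\ge c_qD$. We then take $\lfloor K/K_0\rfloor$ far-apart translates of it.

**Small $\Lambda$.** If $\Lambda<4\nu$, then $D=O_q(d)$, and we take $K_0=1$ with singleton parts. If $d<\nu$, use one group of $q$ far-apart points, so $\tau=1$.

Otherwise take $\tau=\lfloor d/\nu\rfloor$ disjoint sets of $\nu$ coordinates. For each set, form the group of $q$ vectors with entries $\pm2$ on that set and 0 elsewhere. Tasks in a group are at distance $4>2(1+\lambda)$, which gives property 1. The cube centered at half the sum of the selected tasks gives property 2.

**Parameters.** Now let $\Lambda\ge4\nu$, and put
$$\ell=\Bigl\lfloor\log\frac{\Lambda}{2\nu}\Bigr\rfloor\ge1,\qquad r=2^\ell-1,\qquad g=\Bigl\lfloor\frac d{\nu2^\ell}\Bigr\rfloor-1\ge\frac d{3\nu2^\ell}.$$
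We will prove property 2 for radius $r$, and property 1 for every radius below $r+1$. Since $\lambda r<1$, scaling by $1/r$ then gives the lemma.

A *symbol* is an element of $\{\pm1\}^\nu$, and symbols are multiplied entrywise. A *register* is a set of $\nu$ coordinates.

Let $\Sigma$ be the set of the $r$ binary strings of length less than $\ell$. Order it by decreasing length, breaking ties arbitrarily, and write $\prec$ for this order. We allocate one *label register* for each $s\in\Sigma$. We also allocate $g$ *blocks*, each with one register for every vertex $v\in\{0,1\}^\ell$. This uses at most $d$ coordinates, and the others are always zero. Set
$$K_0=q^r\le2^{\Lambda/2}\le K,\qquad\tau=g\,\ell\,2^{\ell-1}\ge\frac{d\ell}{6\nu}\ge c_qD.$$

**Histories and witnesses.** Write an edge of the hypercube as $e=p{*}s$, with endpoints $p0s$ and $p1s$. Its *direction* is $|p|+1$ and its *suffix* is $s\in\Sigma$. Let $e_j(v)$ be the edge at $v$ in direction $j$.

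The *history* of $e=p{*}s$ contains one edge for each $s'\prec s$, namely $p'{*}s'$, where $p'$ is the prefix of $p$ of length $\ell-1-|s'|$. Let $E(e)$ be the history together with $e$, ordered by suffix. Give each $e'=p'{*}s'\in E(e)$ a *witness* endpoint:
$$w(e')=\begin{cases}p'\,(1-p_{|p'|+1})\,s'&\text{if }|p'|<|p|,\\ p\,0\,s'&\text{if }p'=p.\end{cases}$$
Witnesses have two properties.

- **(W1)** They are distinct. The first position at which $w(e')$ departs from $p$, or the absence of such a position, determines $|p'|$. The remaining positions determine $s'$.
- **(W2)** If $e'$ has direction $j$ and $i<j$, then $e_i(w(e'))$ lies in $E(e)$ and precedes $e'$. Indeed, the part of this edge before the star is a prefix of $p$, and its suffix is longer than $s'$.

**Tasks.** A *type* is a pair consisting of a block and an edge $e=p{*}s$, so there are $\tau$ types. A task of this type is specified by *claims*. These are a symbol $\xi(e')$ for each $e'\in E(e)$ and a symbol $\xi(s')$ for each $s'\succeq s$. There are $r+1$ claims, so each type has $qK_0$ tasks.

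The task has value $(r+1)\xi(s')$ in label register $s'$, for each $s'\succeq s$. For each $e'\in E(e)$, with direction $j$ and witness $w$, its value in register $w$ of its block is
$$\theta_w=\sum_{i<j}2^{\ell-i}\xi(e_i(w))+(r+1)\,\xi(e').\tag{1}$$
This is well defined by (W1) and (W2). All other registers are zero.

The *context* $y$ of a task consists of its claims other than $\xi(s)$ and $\xi(e)$. A group consists of the $q^2$ tasks with a given type and context. We split it into $q$ parts according to the product $\xi(s)\xi(e)$.

**Property 1.** Take two tasks of the same type with different claims. If they differ in a label claim, they are at distance at least $2(r+1)$ in that register.

Otherwise, let $e'$ be the first edge on which their claims differ. By (W2), the sums in (1) agree for the two tasks, so they are at distance $2(r+1)$ in register $w(e')$. Hence a ball of radius below $r+1$ contains at most one task of each type.

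**Property 2.** Fix a selection of parts. We treat each block separately, and write $F_e(y)$ for the selected product in the group with edge $e$ and context $y$.

For each label $u=(u_s)_{s\in\Sigma}$ of symbols, we define edge symbols $x_e$ in order of suffix. The *state* at $e=p{*}s$ is the tuple indexed by $\Sigma$ with the following entries:

- at $s'\prec s$, the symbol $x_{e'}$ of the history edge $e'$ with suffix $s'$;
- at $s'\succeq s$, the symbol $u_{s'}$.

Let $y$ be the state with its entry at $s$ removed, and set
$$x_e=u_s\,F_e(y).$$

For every $e$, the map from $u$ to the state at $e$ is a bijection. If the history is empty, this map is the identity. Otherwise, the state at $e$ is obtained from the state at the last edge of its history by multiplying one entry by a function of the other entries. That step is invertible, and the claim follows by induction.

Define a center $z^u$ with value $u_s$ in label register $s$. In register $v$ of each block, using that block's edge symbols, it has value
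$$z^u_v=\sum_{j=1}^{\ell}2^{\ell-j}x_{e_j(v)}.$$
All its coordinates have absolute value at most $r$.

Consider the task of a given type whose claims agree with $u$ and $x$. In a claimed label register, it is at distance $r$ from $z^u$. In a zero register, it is at distance at most $r$. In a witness register, (1) gives
$$\theta_w-z^u_w=(r+1)\,x_{e'}-\sum_{i\ge j}2^{\ell-i}x_{e_i(w)}.$$
Each entry of the last sum has the sign of the corresponding entry of $x_{e'}$, and has absolute value in $[1,r]$. So the task is within distance $r$ of $z^u$.

This task is selected, because $u_sx_e=F_e(y)$. Each type has exactly one selected task for each pair $(y,\xi(s))$, and by the bijection every such pair arises from some $u$. The $K_0$ centers $z^u$ therefore cover all selected tasks. ∎

## B Proofs of the Lower Bounds

In both proofs we take an instance from Lemma 3.4 and select one part of each group, uniformly and independently. A bound on the average over selections gives a single bad distribution. If tasks of $X$ coincide as points, we tell the learner which one was drawn. This can only help it.

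**Proof of Theorem 3.2.** Let $q\ge\max\{2,4/\rho\}$ be a power of two, and let $\Gamma$ be uniform on the $K'\tau$ selected tasks. Then $\mathrm{OPT}=1$.

Each group has mass at most $q/(K'\tau)$. The groups seen in the sample therefore have total mass at most $nq/(K'\tau)$.

The mass of a group does not depend on the selection. So, given the sample, each task in an unseen group is selected with probability $1/q$. The learner covers at most $K\tau\le2K'\tau$ tasks of $X$, and hence
$$\mathbb E\,\Gamma(\hat U)\le\frac{nq}{K'\tau}+\frac2q.$$
This is at most $\rho$ when $n\le\rho c_qKD/(4q)$. ∎

**Proof of the lower bound in Theorem 3.1.** We use Assouad's method (see Devroye and Lugosi, 2001). Take $q=2$, so that $|X|=2K'\tau=\Omega(KD)$. Let $\sigma(\theta)=1$ on selected tasks and $\sigma(\theta)=-1$ on the others. Put
$$\kappa=\min\bigl\{1,\sqrt{|X|/(32n)}\bigr\}.$$
Give $\theta\in X$ weight $1+\kappa\sigma(\theta)$. Add $K-K'$ far-apart isolated atoms, each of weight $(1+\kappa)\tau$. The total weight $Z$ does not depend on the selection and lies in $[|X|,2|X|]$. Normalize to obtain $\Gamma$.

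Some $K$ cubes cover all atoms and all selected tasks. A ball covers weight at most $(1+\kappa)\tau$ in $X$, so moving a ball from $X$ to an uncovered atom never reduces coverage. We may thus assume that the learner covers all atoms and a set $W\subseteq X$ with $|W|\le K'\tau=|X|/2$. Then
$$\mathrm{OPT}-\Gamma(\hat U)\ge\frac\kappa Z\Bigl(\frac{|X|}2-\sum_{\theta\in W}\sigma(\theta)\Bigr).$$

Changing the selection in one group changes the weights of at most four tasks. The resulting distributions $\Gamma$ and $\Gamma'$ satisfy
$$\sum_\theta\bigl(\sqrt{\Gamma(\theta)}-\sqrt{\Gamma'(\theta)}\bigr)^2\le\frac{8\kappa^2}{|X|}.$$
Their $n$-fold products are therefore within total variation distance $\sqrt{8n\kappa^2/|X|}\le1/2$.

It follows that $\mathbb E[\sigma(\theta)\mathbf 1(\theta\in W)]\le1/4$ for every $\theta\in X$. The average shortfall is at least $\kappa|X|/(4Z)\ge\kappa/8$. ∎

## C Proofs of Lemmas 3.5 and 3.6

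**Proof of Lemma 3.5.** Fix a nonempty fitting tuple $\theta_1,\dots,\theta_{i-1}$. Let $[\alpha_c,\omega_c]$ be its range in coordinate $c$. The centers of the cubes that contain the tuple form the box
$$B=\prod_c[\omega_c-1,\ \alpha_c+1].$$
For a point $\theta_i$ that still fits with the tuple, let $a_i$ be the number of coordinates in which it falls outside this range.

In a coordinate where $\theta_i$ is inside the range, both endpoints of the corresponding side of $B$ are within 1 of it. In any other coordinate, at least one endpoint is. So the cube centered at a uniformly random corner of $B$ contains $\theta_i$ with probability at least $2^{-a_i}$. Every such cube has mass at most $p$, and hence
$$\int_{\text{fit}}2^{-a_i}\,d\mu(\theta_i)\le p.$$
Integrating out $\theta_b,\dots,\theta_{m+1}$ in turn gives
$$\int_{\text{fit}}2^{-A}\,d\mu^b\le p^{\,b-m},\qquad A=\sum_{i=m+1}^ba_i.$$

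The measure $\mu^b$ and the event of fitting are symmetric. We may therefore replace $2^{-A}$ by its average over all orderings of the tuple, as in backwards analysis (Seidel, 1993).

In a random order, the $i$th point is a strict maximum or minimum of the first $i$ points in a given coordinate with probability at most $2/i$. The average of $A$ is thus at most $2d\ln(b/m)$. By Jensen's inequality, the average of $2^{-A}$ is at least $(b/m)^{-2d}$, which proves the lemma. ∎

**Proof of Lemma 3.6.** Let $\mu$ be the restriction of $\Gamma$ to the complement of $H_k$. By (F1), Lemma 3.5 applies with $p=1/(k+1)\ge1/(2K)$.

For $1\le b\le2d$, take $m=\min\{b,\lceil d/\log(2K)\rceil\}$. Then $p^{-m}\le2^d/p$ and $b/m\le2\Delta$. So
$$\mu^b\{\text{fit}\}\le p^{\,b-1}(8\Delta^2)^d.$$

Let $N$ be the number of traces of single cubes on the sampled tasks outside $H_k$. A trace is determined by its bounding box, and hence by at most $2d$ of its members. These members fit and lie outside $H_k$. Therefore
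$$\mathbb EN\le\frac{(8\Delta^2)^d}p\sum_{b=0}^{2d}\frac{(np)^b}{b!}\le(k+1)\,(8e^2\Delta^2)^d\Bigl(1+\frac{np}{2d}\Bigr)^{2d}.$$
Finally,
$$M\le\binom{N+K'}{K'}\le\bigl(e(1+N/K')\bigr)^{K'}.$$
Take logarithms, apply Jensen's inequality, and use $k+1\le2K'$. ∎

## D Proofs of Lemma 3.7 and Theorem 3.8

We use the standard symmetrization bound (Devroye and Lugosi, 2001, Chapter 3). If a fixed class $\mathcal A$ has $M$ traces on the sample, then
$$\mathbb E\sup_{A\in\mathcal A}|\Gamma_n(A)-\Gamma(A)|\le C\sqrt{(1+\mathbb E\log M)/n}.\tag{2}$$

**Proof of Lemma 3.7.** Let $k_0=K$, and let $k_j=\lfloor\beta K4^{-j}\rfloor$ for $j\ge1$. For an admissible $U$, put $U_0=U$ and $U_j=G_{k_j}$ for $j\ge1$. These sets are nested and eventually empty. Write $e_j=\Gamma_n(U_j)-\Gamma(U_j)$.

For each $j$ with $k_j\ge1$, define
$$h_j=\lfloor\beta2^{-j}(k_{j+1}+1)\rfloor\le k_j,\qquad Y_j=\sup_{V\in\mathcal U_{k_j}}\bigl|(\Gamma_n-\Gamma)(V\cup H_{h_j})\bigr|.$$
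With $H=H_{h_j}$, we have
$$e_j\le(\Gamma_n-\Gamma)(U_j\cup H)+\Gamma(H\setminus U_j)\le Y_j+\Gamma(H\setminus U_{j+1}).$$
Moreover,
$$\Gamma(H\setminus U_{j+1})=\Gamma(H\cup U_{j+1})-\Gamma(U_{j+1})\le Y_j+\Gamma_n(H\setminus U_{j+1})+e_{j+1}.$$
By (F1) applied to $\Gamma_n$,
$$\Gamma_n(H\setminus U_{j+1})\le\frac{h_j}{k_{j+1}+1}\le\beta2^{-j}.$$
Summing over $j$ gives $e_0\le2\beta+2\sum_jY_j$. The right side does not depend on $U$.

Now $k_j\le K4^{-j}$ and $h_j+1\ge\beta^2K8^{-j}/4$. So Lemma 3.6 and (2) give
$$\mathbb EY_j\le C2^{-j}\sqrt{\frac{j+\log(\Delta t/\beta)}t}.$$
These terms sum to the claimed bound. ∎

**Proof of Theorem 3.8.** Let $U^*$ be optimal for $\Gamma$. The greedy guarantee of Nemhauser et al. (1978) gives $\Gamma_n(G_K)\ge(1-1/e)\Gamma_n(U^*)$. Also,
$$\mathbb E|\Gamma_n(U^*)-\mathrm{OPT}|\le n^{-1/2}.$$
Apply Lemma 3.7 with $\beta/8$ in place of $\beta$ and with $U=G_K$. The total expected error is at most
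$$\frac\beta4+C\sqrt{\frac{\log(8\Delta t/\beta)}t}+n^{-1/2}.$$
This is at most $\beta$ for the stated $n$. ∎

## E Proof of the Upper Bound in Theorem 3.1

We use the following maximal inequality. It follows from Corollary 5.1 of Chernozhukov et al. (2014) and the covering bound of Haussler (1995). If $\mathcal A$ has VC dimension at most $V$, where $V\ge1$, and all its members have mass at most $\eta\le1$, then
$$\mathbb E\sup_{A\in\mathcal A}|\Gamma_n(A)-\Gamma(A)|\le C\left(\sqrt{\frac{\eta V\log(2/\eta)}n}+\frac{V\log(2/\eta)}n\right).\tag{3}$$
In particular, the left side is at most $C\sqrt{V/n}$ for every class of VC dimension at most $V$. We also use that the differences of members of such a class form a class of VC dimension $O(V)$.

### E.1 Using the Slack

Let $\lambda>0$. Every cube is contained in a ball of radius $1+\lambda$ centered on the grid $2\lambda\mathbb Z^d$. Each point lies in at most $J=(2+1/\lambda)^d$ of these balls.

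Unions of at most $K$ such balls therefore have at most $(e(1+mJ/K))^K$ traces on $m$ points. Their VC dimension is $O(Kd\log(2+1/\lambda))$. Maximizing empirical coverage over them gives shortfall $O(\sqrt{Kd\log(2+1/\lambda)/n})$.

It remains to treat $\lambda=0$, where $D=d\log\Delta$. Let $n_0=\lceil C_0Kd\Delta^8\rceil$, where $C_0\ge1$ is an absolute constant chosen below. For $n<KD$ there is nothing to prove.

### E.2 Moderate Samples: $KD\le n<n_0$

Let $\beta=\min\{1/2,\sqrt{KD/n}\}$ and $k=\lfloor\beta K/4\rfloor$. The learner takes $G_k$ and adds the $K-k$ cubes that maximize the total empirical coverage. By (F2),
$$\Gamma_n(\hat U)\ge\Gamma_n(U^*)-\beta/4.$$
In this range $\log(\Delta t/\beta)=O(\log\Delta)$. Lemma 3.7 therefore bounds the shortfall by
$$\frac{9\beta}4+C\sqrt{\frac{\log\Delta}t}+n^{-1/2}=O\bigl(\sqrt{KD/n}\bigr).$$

### E.3 Large Samples: $n\ge n_0$

**A smaller class.** Divide space into closed cells $v+[0,1]^d$ with $v\in\mathbb Z^d$. Let $\mathcal F$ consist of the unions of at most $K$ cubes whose centers can be assigned to cells containing them, with at most $2^d$ centers per cell. The cubes centered at the $2^d$ corners of a cell together contain every cube centered in that cell. So every member of $\mathcal U_K$ is contained in a member of $\mathcal F$, and we may take $U^*\in\mathcal F$.

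We claim that $\mathcal F$ has VC dimension $V=O(Kd\Delta)$. The bound $O(Kd\log(2K))$ holds for all of $\mathcal U_K$ (Blumer et al., 1989). It remains to prove the bound $O(Kd^2)$.

Given $m$ points, let $m_v$ be the number of them in $v+[-1,2]^d$. Then $\sum_vm_v\le4^dm$. As one coordinate of a center moves across its cell, each point's condition in that coordinate changes at most once. Cubes centered in cell $v$ thus have at most $(m_v+1)^d$ traces.

There are at most $\binom{4^dm+K}K$ ways to choose the numbers $k_v\le2^d$ of centers in the cells with $m_v>0$. For each choice, the AM–GM inequality bounds the number of traces by
$$\prod_v(m_v+1)^{dk_v}\le(1+8^dm/K)^{dK}.$$
Shattering therefore requires $m\le CKd\,(d+\log(1+m/K))$. This gives $m=O(Kd^2)$ and proves the claim.

**Localization.** The learner maximizes $\Gamma_n$ over $\mathcal F$. Put
$$\delta=\Delta^{-2},\qquad H=H_{\lfloor\delta K\rfloor},\qquad\mathcal G=\{U\in\mathcal F:\Gamma(U)\ge\mathrm{OPT}-\delta\}.$$
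Using (3), choose $C_0$ so that any sample of size at least $n_0$ has expected uniform deviation at most $\delta/4$ on each of the two classes
$$\mathcal F\qquad\text{and}\qquad\{(U\setminus U')\setminus H:U,U'\in\mathcal F\}.$$

By McDiarmid's inequality, the uniform deviation on $\mathcal F$ exceeds $\delta/2$ with probability at most $e^{-n\delta^2/8}\le8/\sqrt n$. Outside this event, $\hat U\in\mathcal G$. The shortfall is therefore at most
$$\frac8{\sqrt n}+2\,\mathbb E\sup_{U\in\mathcal G}|\Gamma_n(U)-\Gamma(U)|.\tag{4}$$

**A small net.** For $U\in\mathcal G$, (F2) gives $\Gamma(U\cup H)\le(1+\delta)\mathrm{OPT}$. Hence $\Gamma(H\setminus U)\le2\delta$.

Apply Lemma 3.6 and Markov's inequality to an auxiliary sample of size $n_0$. We obtain a fixed point set $T$ with two properties:

- the sets $U\cup H$, for $U\in\mathcal F$, have $2^{O(KD)}$ traces on $T$;
- $T$ meets every set $(U\setminus U')\setminus H$, for $U,U'\in\mathcal F$, of mass greater than $\delta$.

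Partition $\mathcal G$ by the trace of $U\cup H$ on $T$. For $U$ and $U'$ in the same class,
$$\Gamma(U\setminus U')\le\delta+\Gamma(H\setminus U')\le3\delta.$$

Choose one representative from each class. By (2), the representatives have expected maximal deviation $O(\sqrt{KD/n})$. Every $U\in\mathcal G$ differs from its representative $U'$ by the sets $U\setminus U'$ and $U'\setminus U$. By (3) with $\eta=3\delta$, these sets have expected maximal deviation
$$O\left(\sqrt{\frac{Kd\log\Delta}{\Delta n}}+\frac{Kd\,\Delta\log\Delta}n\right)=O\left(\sqrt{\frac{Kd}n}\right),$$
where we used $n\ge Kd\Delta^8$. Substituting both bounds into (4) gives shortfall $O(\sqrt{KD/n})$. ∎
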